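# Fejér monotone projection methods for min–max problems: the optimal exponent is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory can speed up hyperplane projection methods for nonlinear monotone equations. Let $\kappa$ be the ratio of the Lipschitz constant to the error-bound constant. In the worst case, the subspace framework of Kimiaei, Shabani and Breuß needs order $\kappa^2$ iterations to halve the distance to the solution set, whichever search directions it uses. We add one damped projection onto an aggregated half-space, at the cost of four stored vectors and no residual evaluations. The resulting method remains Fejér monotone and reaches relative accuracy $\varepsilon$ in $O(\kappa^{4/3}\log\varepsilon^{-1})$ evaluations. The operator may be nonlinear, and the solution need not be unique. The exponent is optimal: on a quadratic min–max problem, every deterministic Fejér monotone method whose trial steps are bounded combinations of observed residuals needs $\Omega(\kappa^{4/3})$ evaluations to halve the distance. Anchored methods, which give up Fejér monotonicity, need only $O(\kappa)$.

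*AMS Subject Classification: 47H05, 65K15, 90C47, 90C60.*

## 1 Introduction

Consider a differentiable convex–concave problem $\min_u\max_v\Phi(u,v)$. With $x=(u,v)$ and $E=(\nabla_u\Phi,-\nabla_v\Phi)$, its saddle points solve the monotone equation

$$E(x)=0,\qquad x\in\mathbb R^n .$$

Let $X^*$ be the solution set. Every evaluation of $E$ at a point $y$ yields a half-space $\{z:\langle E(y),z-y\rangle\le0\}$ containing $X^*$. The method of Solodov and Svaiter [1] projects the current iterate onto one such half-space. Its iterates are therefore *Fejér monotone*: no step increases the distance to any solution.

Kimiaei, Shabani and Breuß [2] add memory to this method through conjugate-gradient-type search directions, controlled by an angle condition and a scaling rule. Their rates do not depend on the directions. We ask whether memory, used in the directions or elsewhere, can improve the rate of a Fejér monotone method, and by how much. We measure the rate in terms of $\kappa=L/\vartheta$, where $L$ is a Lipschitz constant of $E$ and $\vartheta\operatorname{dist}(x,X^*)\le\|E(x)\|$. Related methods fall into two groups.

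**(i) Fejér monotone methods.** Linear convergence of projection and extragradient methods under an error bound is classical [3, 4]. The argument gives $O(\kappa^2\log\varepsilon^{-1})$ iterations, and it is also the argument behind the linear rate in [2]. We know of no better exponent for this group under an error bound alone. See [5] for a survey and [6] for a recent analysis that includes strongly monotone operators. Aggregating half-spaces, or projecting onto several of them, is an established device in convex feasibility [7, 8].

**(ii) Anchored and restarted methods.** The extra anchored gradient method [9] satisfies $\|E(x_\ell)\|=O(L\operatorname{dist}(x_0,X^*)/\ell)$ on smooth convex–concave problems. Under a global error bound it therefore halves the distance in $O(\kappa)$ steps. Restart schemes of this kind appear in [10, 11]. Lower bounds separating restricted algorithms from accelerated ones are known for stationary linear methods [12] and Krasnosel'skii–Mann iterations [13]. The methods considered here may be adaptive and have unlimited memory.

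## 2 Our contribution

(i) **Search directions alone do not help.** The worst-case number of iterations that the framework of [2] needs to halve the distance has order $\kappa^2$ for every direction rule (Proposition 1).

(ii) **One aggregated half-space does.** Algorithm 1 keeps the directions, safeguards and line search of [2] and is Fejér monotone. It has complexity $O(\kappa^{4/3}\log\varepsilon^{-1})$ (Theorem 1).

(iii) **The exponent $4/3$ is optimal.** Theorem 2 proves an $\Omega(\kappa^{4/3})$ lower bound for a class of Fejér monotone methods that contains Algorithm 1 with residual directions. The class places no restriction on how the next iterate is computed.

The following picture may guide the reader. If the iterates circle the solution and decorrelate after $\tau$ steps, the steps have relative length $1/\tau$ and give a rate $\tau^{-2}$. If $\tau$ is large, the error bound forces either dissipation or a violation of old half-spaces, which gives a rate $\tau/\kappa^2$. The two rates agree at $\tau=\kappa^{2/3}$.

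The proofs borrow several ideas. Lemma 2 builds on ergodic estimates as in [14]. Lemma 3 measures the failure of self-contractedness in the sense of [15]. Lemma 4 uses operator interpolation as in [16]. The lower bound is modeled on Szegő's prediction theorem [17], although that theorem is not invoked.

## 3 The proposed projection framework

We assume throughout that $E:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz and that $X^*\neq\emptyset$. We write $d_\ell=\operatorname{dist}(x_\ell,X^*)$. The method stops if $E(x_\ell)=0$, so we consider infinite sequences only.

### 3.1 Projected line search

At $x_\ell$ we choose a trial point $\bar x_\ell$ such that

$$\mu_-\|E(x_\ell)\|\le\|x_\ell-\bar x_\ell\|\le\mu_+\|E(x_\ell)\|,\qquad \langle E(\bar x_\ell),x_\ell-\bar x_\ell\rangle\ge\rho\|x_\ell-\bar x_\ell\|^2 , \tag{1}$$

where $\mu_-,\mu_+,\rho>0$ are fixed. All line-search and fixed-step variants in [2, Section 3] produce such points with a bounded number of evaluations per iteration. In Sections 3–5, $c$ and $C$ denote positive constants that depend only on $L,\rho,\mu_-,\mu_+$.

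Define

$$F=E/\rho,\qquad v_\ell=F(\bar x_\ell),\qquad h_\ell=\frac{\langle v_\ell,x_\ell-\bar x_\ell\rangle}{\|v_\ell\|^2},\qquad \hat x_\ell=x_\ell-h_\ell v_\ell .$$

Then $\hat x_\ell$ is the projection of $x_\ell$ onto $H_\ell=\{z:\langle v_\ell,z-\bar x_\ell\rangle\le0\}$. The method of [2] sets $x_{\ell+1}=\hat x_\ell$.

By (1) and Lipschitz continuity, $\|x_\ell-\bar x_\ell\|\le\|v_\ell\|\le C\|x_\ell-\bar x_\ell\|$. Hence

$$c\le h_\ell\le1,\qquad \|x_\ell-\bar x_\ell\|\le\|v_\ell\|,\qquad \|E(x_\ell)\|\le C\|v_\ell\|. \tag{2}$$

### 3.2 The aggregated half-space

Fix $T\ge2$ and put $\tau=T^{2/3}$. Let $e_T(s)=T^{-1}e^{-s/T}$ for $s\ge0$ and $e_T(s)=0$ otherwise, and define $e_\tau$ likewise. We use the nonnegative weight

$$\chi=T\,e_T*e_T*(e_\tau+6e_T).$$

With $t_0=0$ and $t_{\ell+1}=t_\ell+h_\ell$, set

$$G_\ell=\Big\{z:\ \sum_{j<\ell}\chi(t_\ell-t_{j+1})\big(\|z-x_{j+1}\|^2-\|z-x_j\|^2\big)\le0\Big\}. \tag{3}$$

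This is a positive combination of the earlier Fejér inequalities, and it is affine in $z$. On $[0,\infty)$, $\chi$ lies in the shift-invariant space spanned by $e^{-s/T}$, $se^{-s/T}$, $s^2e^{-s/T}$ and $e^{-s/\tau}$. Thus (3) can be updated recursively with four vectors and four scalars.

### 3.3 Overview of the method

**Algorithm 1.** Given $x_0$ and $T\ge2$, repeat for $\ell=0,1,\dots$

- (S1) Find a trial point $\bar x_\ell$ satisfying (1).
- (S2) Compute $\hat x_\ell=P_{H_\ell}(x_\ell)$.
- (S3) Compute $r_\ell=\hat x_\ell-P_{G_\ell}(\hat x_\ell)$ and set $x_{\ell+1}=\hat x_\ell-(h_\ell/T)\,r_\ell$.

## 4 Global convergence analysis

The additional step preserves Fejér monotonicity for every $T$, without any error bound.

**Lemma 1 (Fejér decrease).** *For all $\ell$ we have $X^*\subseteq G_\ell$. For every $z\in X^*$,*

$$\|x_\ell-z\|^2-\|x_{\ell+1}-z\|^2\ge h_\ell^2\|v_\ell\|^2+2h_\ell\langle v_\ell,\bar x_\ell-z\rangle+\frac{h_\ell}{T}\|r_\ell\|^2, \tag{4}$$

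*and all three terms on the right are nonnegative. Moreover,*

$$\|v_\ell\|^2+\|x_{\ell+1}-x_\ell\|^2+T^{-1}\|r_\ell\|^2\le C(d_\ell^2-d_{\ell+1}^2). \tag{5}$$

*The iterates converge to some $x^*\in X^*$, and $\|x_\ell-x^*\|\le2d_\ell$.*

*Proof.* If (4) holds for all earlier indices, then $X^*\subseteq G_\ell$. The definition of $h_\ell$ gives

$$\|x_\ell-z\|^2-\|\hat x_\ell-z\|^2=h_\ell^2\|v_\ell\|^2+2h_\ell\langle v_\ell,\bar x_\ell-z\rangle .$$

The last inner product is nonnegative by monotonicity. Since $\langle r_\ell,\hat x_\ell-z\rangle\ge\|r_\ell\|^2$ and $h_\ell/T\le1$, Step (S3) lowers the squared distance by at least $(h_\ell/T)\|r_\ell\|^2$. This proves (4).

Taking $z=P_{X^*}(x_\ell)$ and using (2) gives (5). Hence $E(x_\ell)\to0$. The bounded sequence therefore has a cluster point in $X^*$, and Fejér monotonicity makes it the limit. All later iterates lie within $d_\ell$ of $P_{X^*}(x_\ell)$, which proves the last claim. ∎

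## 5 Convergence rate and complexity

In this section we also assume:

**(A$_{\rm eb}$) Error bound.** $\vartheta\operatorname{dist}(x,X^*)\le\|E(x)\|$ whenever $\operatorname{dist}(x,X^*)\le d_0$.

Then $\kappa=L/\vartheta\ge1$. If the error bound holds only in a smaller neighborhood, the results apply to a run started in that neighborhood.

### 5.1 Baseline rate

**Proposition 1.** *With or without Step (S3), $d_{\ell+1}^2\le(1-c\kappa^{-2})d_\ell^2$. Let $E$ be $\vartheta$ times the rotation of $\mathbb R^2$ by $\pi/2$, and let $x_{\ell+1}=\hat x_\ell$. Then every choice of trial points satisfying (1) gives $d_{\ell+1}^2\ge(1-\mu_+^2L^2\kappa^{-2})d_\ell^2$.*

*Proof.* Lemma 1 also holds with $r_\ell=0$, so the upper bound follows from (2), (5) and (A$_{\rm eb}$). For the rotation, the boundary of $H_\ell$ contains the solution $0$. Thus $\|\hat x_\ell\|^2=\|x_\ell\|^2-\|x_\ell-\hat x_\ell\|^2$, and $\|x_\ell-\hat x_\ell\|\le\|x_\ell-\bar x_\ell\|\le\mu_+\vartheta\|x_\ell\|$. ∎

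### 5.2 Auxiliary results for the convergence-rate analysis

Define step functions $x(t),\bar x(t),v(t),r(t),d(t)$ by their $\ell$-th values on $[t_\ell,t_{\ell+1})$. Put $x(t)=x_0$ and $d(t)=d_0$ for $t<0$. Let $\pi(t)=P_{X^*}(x(t))$. The projection inequality and Fejér monotonicity give

$$\|\pi(t)-\pi(t')\|^2\le\|x(t)-\pi(t')\|^2-d(t)^2\le d(t')^2-d(t)^2\qquad(t'\le t). \tag{6}$$

Fix an index $i$. Move the origin of time to $t_i$ and the origin of space to $x^*$. Define

$$R^2=\sup_{t\le0}e^{t/(4T)}d(t)^2,\qquad I=\int_0^\infty d(t)^2\,dt,\qquad \xi=x\,\mathbf 1_{[0,\infty)} .$$

By Proposition 1, $I<\infty$. By Lemma 1, $\|\xi\|_{L^2}^2\le4I$ and $\|\xi(t)\|\le2R$. We repeatedly use

$$\int_0^\infty\big(d(t)^2-d(t+s)^2\big)\,dt\le sR^2\qquad(s\ge0). \tag{7}$$

Let $\widehat\xi(\omega)=\int e^{-i\omega t}\xi(t)\,dt$ and $d\nu=\|\widehat\xi(\omega)\|^2d\omega/(2\pi)$. With $\theta=T\omega$, put

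$$\beta=\frac{\theta^2}{(1+\theta^2)^2},\qquad B=\int\beta\,d\nu,\qquad B_0=\int_{|\theta|\le5}\beta\,d\nu,$$

$$J=\int\frac{\theta^2}{(1+\theta^2)(1+\tau^2\omega^2)}\,d\nu .$$

The first lemma uses the error bound to control low frequencies.

**Lemma 2 (Averaged iterates).** *If $T\ge5\kappa$, then*

$$B_0\le CTR^2+C\frac{\kappa^2}{T^2}B,\qquad I\le CTR^2+C\int\frac{\theta^2}{1+\theta^2}\,d\nu . \tag{8}$$

*Proof.* Let $S=T/5$, and let $a$ be the symmetric triangular probability density on $[0,S]$. Then $a\le2/S$, $\|a'\|_{L^1}=4/S$, and $|\widehat a|=\big(\sin(\omega S/4)/(\omega S/4)\big)^2$.

Fix $t\ge S$ and write

$$X=(a*x)(t),\qquad Y=(a*\bar x)(t),\qquad V=(a*v)(t),$$

$$z_0=\pi(t-S),\qquad \Delta=d(t-S)^2-d(t+1)^2 .$$

The three averages use the same weights $a_j\le2h_j/S$. Summing (4) with $z=z_0$ over the indices involved, and using (2), gives

$$\sum_ja_j\langle v_j,\bar x_j-z_0\rangle\le\Delta/S,\qquad \|X-Y\|^2\le C\Delta/S .$$

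By Minty's theorem there is a point $u$ with $u+\kappa F(u)=X$, and $\|u-z\|\le\|X-z\|$ for all $z\in X^*$. In particular $\|u-z_0\|\le\|X-z_0\|\le d_0$. Thus (A$_{\rm eb}$) applies at $u$ and gives $\operatorname{dist}(X,X^*)\le C\|X-u\|$.

Averaging the inequalities $\langle F(u),\bar x_j-u\rangle\le\langle v_j,\bar x_j-u\rangle$ yields

$$\tfrac12\|X-u\|^2-\tfrac12\|X-Y\|^2\le\langle X-u,Y-u\rangle\le\kappa\Delta/S+\kappa\|V\|\,\|X-z_0\| .$$

For $z=P_{X^*}(X)$ we also have

$$\|X-z_0\|^2-\|X-z\|^2=\sum_ja_j\big(\|x_j-z_0\|^2-\|x_j-z\|^2\big)\le\Delta .$$

Since $S\ge\kappa\ge1$, these estimates and Young's inequality give

$$\|X-z_0\|^2\le C(\Delta+\kappa^2\|V\|^2).$$

To estimate $V$, let $\tilde x$ be the piecewise linear interpolant of the iterates on $[0,\infty)$, so that $\tilde x'=-v-r/T$. For $t\ge S$,

$$V=-a'*\xi-a'*(\tilde x-\xi)-a*r/T .$$

By (5), the squared $L^2(0,\infty)$ norms of $\tilde x-\xi$ and $r$ are at most $CR^2$ and $CTR^2$, respectively. Also $\theta^2|\widehat a|^2\le C\beta$, so $\|a'*\xi\|_{L^2}^2\le CB/T^2$. Together with (7), this proves

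$$\int_S^\infty\|(a*\xi)(t)-\pi(t-S)\|^2dt\le CTR^2+C\frac{\kappa^2}{T^2}B. \tag{9}$$

By (6), (7) and (9), the squared $L^2(\mathbb R)$ norm of $(a*\xi)(\cdot+S)-a*\xi$ obeys the same bound. Here the times $t<S$ contribute at most $CTR^2$. Since $|e^{i\omega S}-1|^2|\widehat a|^2\ge c\beta$ for $|\theta|\le5$, Plancherel's identity gives the first estimate in (8).

Finally, for $t\ge S$,

$$d(t)\le\|\xi(t)-(a*\xi)(t)\|+\|(a*\xi)(t)-\pi(t-S)\| .$$

Both $|1-\widehat a|^2$ and $\beta$ are at most $C\theta^2/(1+\theta^2)$, so (9) gives the second estimate. ∎

The next lemma uses the aggregated half-space to control intermediate frequencies.

**Lemma 3 (Aggregated half-space).** *For every $T\ge2$,*

$$B+\frac\tau T J\le23B_0+C\Big(R\sqrt{TB}+TR^2+\frac IT\Big). \tag{10}$$

*Proof.* Put $K=\chi'$, $m=(1+i\theta)^{-1}$ and $m_\tau=(1+i\tau\omega)^{-1}$. The function $K$ is absolutely continuous on $\mathbb R$, and

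$$\widehat K=(m-m^2)(m_\tau+6m),\qquad \widehat{K'}=T^{-1}(1-m)^2(m_\tau+6m).$$

Since $m$ and $m_\tau$ are the transforms of $e_T$ and $e_\tau$, it follows that

$$\int K=0,\qquad|\widehat K|^2\le49\beta,\qquad\int_0^\infty e^{s/(2T)}\big(|K(s)|+T|K'(s)|\big)ds\le C. \tag{11}$$

With $\varrho=\tau/T\le1$, direct computation gives

$$-\operatorname{Re}\widehat K=\beta\Big(6-\frac{24}{1+\theta^2}-\frac{2+2\varrho}{1+\varrho^2\theta^2}\Big)+\frac{\varrho\,\theta^2}{(1+\theta^2)(1+\varrho^2\theta^2)} .$$

The bracket is at least $1$ for $|\theta|\ge5$, and at least $-22$ everywhere. Hence

$$-\int\operatorname{Re}\widehat K\,d\nu\ge B-23B_0+\frac\tau TJ . \tag{12}$$

Define $g=K*x$ and

$$\Psi_t(z)=\frac12\int_0^\infty K(s)\|x(t-s)-z\|^2ds=\frac12(K*\|x\|^2)(t)-\langle g(t),z\rangle .$$

Summation over the jumps of $x$ shows that $G_\ell=\{z:\Psi_{t_\ell}(z)\le0\}$.

For $t\le0$ we have $\|x(t)\|^2\le4e^{-t/(4T)}R^2$. By (11), replacing $x$ by $\xi$ therefore changes $g(t)$ by at most $CRe^{-t/(2T)}$ for $t\ge0$. It changes $K*\|x\|^2$ and $T|K'|*\|x\|^2$ by at most $CR^2e^{-t/(2T)}$. Since $K*\|\xi\|^2$ has integral zero, we obtain

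$$\int_0^\infty\Psi_t(x(t))\,dt\ge-\int\operatorname{Re}\widehat K\,d\nu-CTR^2,\qquad\int_0^\infty\|g\|^2dt\le C(B+TR^2). \tag{13}$$

For an upper bound, let $z_\ell=P_{G_\ell}(\hat x_\ell)$. Because $0\in G_\ell\cap H_\ell$, we have $\|z_\ell\|\le\|x_\ell\|$. For $t\in[t_\ell,t_{\ell+1})$,

$$\Psi_t(x_\ell)\le\langle g(t),z_\ell-x_\ell\rangle+\Psi_t(z_\ell)-\Psi_{t_\ell}(z_\ell).$$

By (5), $\sum_{\ell\ge i}h_\ell\|z_\ell-x_\ell\|^2\le CTR^2$. Differentiating $\Psi_t(z_\ell)$ in $t$ gives

$$\Psi_t(z_\ell)-\Psi_{t_\ell}(z_\ell)\le\int_{t_\ell}^{t_{\ell+1}}\Big((|K'|*\|x\|^2)(t')+\|K'\|_{L^1}\|x_\ell\|^2\Big)dt' .$$

Integrate over $t\ge0$, and use $h_\ell\le1$ and the Cauchy–Schwarz inequality. This yields

$$\int_0^\infty\Psi_t(x(t))\,dt\le CR\sqrt{T(B+TR^2)}+\frac CT(I+TR^2).$$

Combining this with (12) and (13) proves (10). ∎

### 5.3 Linear convergence and complexity

**Theorem 1 (Accelerated Fejér monotone convergence).** *Let (A$_{\rm eb}$) hold. There are constants $C_0,C,c>0$, depending only on $L,\rho,\mu_-,\mu_+$, such that Algorithm 1 with $T\ge C_0\kappa$ satisfies*

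$$d_\ell\le C\,d_0\exp\big(-c\,\ell/T^{4/3}\big)\qquad(\ell\ge0).$$

*For $T=C_0\kappa$, it reaches $d_\ell\le\varepsilon d_0$, $0<\varepsilon\le1/2$, in $O(\kappa^{4/3}\log\varepsilon^{-1})$ iterations.*

*Proof.* **Step 1: An integral estimate.** Insert the first bound of (8) into (10). For large $C_0$, Young's inequality absorbs the terms containing $B$, and we obtain

$$J\le C(T^2R^2+I)/\tau .$$

An interval of length $s$ contains at most $C(1+s)$ steps. Thus (5) gives

$$\|x(t+s)-x(t)\|^2\le C(1+s)\big(d(t)^2-d(t+s)^2\big).$$

By (7), $\|\xi(\cdot+s)-\xi\|_{L^2}^2\le C(s+s^2)R^2$. Consequently,

$$\int\frac{\tau^2\omega^2}{1+\tau^2\omega^2}\,d\nu=\frac12\int_0^\infty e_\tau(s)\,\|\xi(\cdot+s)-\xi\|_{L^2}^2\,ds\le C\tau^2R^2 .$$

It follows that $\int\theta^2(1+\theta^2)^{-1}d\nu\le J+C\tau^2R^2$. The second bound of (8) now yields

$$I\le C\Big(T+\frac{T^2}{\tau}+\tau^2\Big)R^2+\frac{C}{\tau}I .$$

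Since $\tau=T^{2/3}\ge C_0^{2/3}$, increasing $C_0$ absorbs the last term. Therefore $I\le C_1T^{4/3}R^2$.

**Step 2: Geometric decay.** Return to the original time origin, and write $R_i$ for the value of $R$ at index $i$. Then $R_0=d_0$ and $d_i\le R_i$.

Let $\Lambda=4C_1T^{4/3}$. As $d$ is nonincreasing, Step 1 gives $d(t)^2\le R_i^2/4$ for $t\ge t_i+\Lambda$. If $t_\ell\ge t_i+\Lambda+8T$, all times $t\le t_i+\Lambda$ contribute at most $e^{-2}R_i^2$ to the supremum defining $R_\ell^2$. Hence $R_\ell\le R_i/2$. By (2), this happens once $\ell-i\ge CT^{4/3}$. ∎

**Remark 1.** The value of $\vartheta$ need not be known. Run the method successively with $T=2,4,8,\dots$, for $\lceil c^{-1}T^{4/3}\log(C/\varepsilon)\rceil$ iterations each, clearing the memory between runs. No run increases the distance, and the first run with $T\ge C_0\kappa$ reaches the target. The total cost has the same order.

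## 6 Lower complexity bound

### 6.1 The class of methods

Fix $L,\bar\mu>0$. We consider deterministic methods that access $E$ only through evaluations and have the following two properties.

**(F1) Bounded trial steps.** Each evaluation between the computation of $x_\ell$ and that of $x_{\ell+1}$ takes place at a point

$$y=x_\ell+\sum_{y'}c_{y'}E(y'),\qquad\sum_{y'}|c_{y'}|\le\bar\mu ,$$

where $y'$ ranges over the earlier evaluation points. The coefficients may be chosen adaptively.

**(F2) Fejér monotonicity.** The iterates are Fejér monotone with respect to $X^*$ for every monotone $L$-Lipschitz operator with a zero.

The method may be tuned using $\kappa$, but (F2) must hold even if that estimate is wrong. Algorithm 1 with trial points $x_\ell-\mu_\ell E(x_\ell)$ has both properties. So do the extragradient method and the variants of [1] that use these trial points and project onto any collection of stored half-spaces. The anchored method [9] satisfies (F1).

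**Lemma 4 (Form of a Fejér step).** *Let $E=A$ be linear, with $\langle Ay,y\rangle\ge(2/L)\|Ay\|^2$ for all $y$. Let $\mathcal Y$ be the set of points evaluated before $x_{\ell+1}$ is computed. Under (F2), there are $\nu_y\ge0$ such that*

$$x_{\ell+1}=x_\ell-\sum_{y\in\mathcal Y}\nu_yAy,\qquad\|x_\ell\|^2-\|x_{\ell+1}\|^2\ge\sum_{y\in\mathcal Y}\nu_y\langle Ay,y\rangle . \tag{14}$$

*Proof.* The polyhedron

$$\mathcal P=\{z:\langle Ay,y-z\rangle\ge\|Ay\|^2/L\ \text{ for all }y\in\mathcal Y\}$$

contains $0$. For $z\in\mathcal P$, the map sending $y\in\mathcal Y$ to $y-(2/L)Ay$ and fixing $z$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $\mathcal N$ to the whole space.

The operator $(L/2)(\mathrm{Id}-\mathcal N)$ is monotone and $L$-Lipschitz, vanishes at $z$, and agrees with $A$ on $\mathcal Y$. The method produces the same $x_\ell$ and $x_{\ell+1}$ for this operator. Thus (F2) gives

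$$2\langle x_\ell-x_{\ell+1},z\rangle\le\|x_\ell\|^2-\|x_{\ell+1}\|^2\qquad(z\in\mathcal P).$$

Linear programming duality provides $\nu_y\ge0$ satisfying the first identity in (14) and

$$2\sum_y\nu_y\big(\langle Ay,y\rangle-\|Ay\|^2/L\big)\le\|x_\ell\|^2-\|x_{\ell+1}\|^2 .$$

The hypothesis on $A$ completes the proof. ∎

### 6.2 Optimality of the exponent

**Theorem 2 (Lower bound).** *There are $c,\kappa_0>0$, depending only on $L$ and $\bar\mu$, with the following property. For every $\kappa\ge\kappa_0$ there are a quadratic convex–concave problem and a point $x_0\ne0$ such that:*

*(i) its operator $E$ is linear and $L$-Lipschitz, and $\|E(x)\|\ge(L/\kappa)\|x\|$ for all $x$;*

*(ii) for every method satisfying (F1) and (F2), each iterate computed from at most $c\kappa^{4/3}$ evaluations has $\|x_\ell\|>\|x_0\|/2$.*

*Proof.* A small constant $\delta>0$ will be fixed at the end. All constants $c,C$ in the proof are independent of $\delta$ and $\kappa$. Put

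$$b=\max\{4/L,16\bar\mu\},\qquad D=\delta^{-1/2},\qquad\eta=(2L/\kappa)^{2/3},\qquad N=\lfloor\delta^3\eta^{-2}\rfloor .$$

Take $\kappa_0$ so large that $\eta\le\delta^3$ and $4b\eta\le1$.

**Step 1: The problem.** On the strip $\Sigma=\{0\le\operatorname{Re}w\le2\}$ define

$$\sigma(w)=\frac{w}{1-b\eta w}-D\eta,\qquad W(w)=\frac{c_0e^{w^2}}{1-w^2},$$

where $c_0$ normalizes $\int_{\mathbb R}W(i\omega)\,d\omega=1$. On $\Sigma$,

$$\bar\mu\eta|\sigma|\le\tfrac18,\qquad|\sigma|\le2|w|+D\eta,\qquad|\sigma-w|\le2b\eta|w|^2+D\eta . \tag{15}$$

Let $\Omega=\{\omega\in\mathbb R:|\omega|\ge\sqrt\eta\}$. The Richter–Tchakaloff theorem [18] states that a finite measure can be replaced by a finitely supported nonnegative measure on the same set while preserving the integrals of finitely many integrable functions. Apply it to $W(i\omega)\,d\omega$ on $\Omega$ and the functions $\sigma(i\omega)^j\overline{\sigma(i\omega)}{}^k$, $0\le j,k\le N$.

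On $\mathbb C^q\simeq\mathbb R^{2q}$, where $q$ is the number of nodes, let $A$ be diagonal with entries $-\eta\sigma(i\omega)$ at the nodes. Let the entries of $x_0$ be the square roots of the weights. For a real polynomial $P$ of degree at most $N$, call $p=P\circ\sigma$ the *symbol* of $x=P(-A/\eta)x_0$. Then

$$\|x\|^2=\int_\Omega|p(i\omega)|^2W(i\omega)\,d\omega . \tag{16}$$

In particular, $0.9\le\|x_0\|\le1$ for small $\delta$.

Each diagonal entry has the form $\lambda=\lambda_0+D\eta^2$, where

$$\operatorname{Re}\lambda_0=b|\lambda_0|^2,\qquad|\lambda_0|^2=\frac{\eta^2\omega^2}{1+b^2\eta^2\omega^2}.$$

It follows that $\operatorname{Re}\lambda\ge D\eta^2$, $\operatorname{Re}\lambda\ge(b/2)|\lambda|^2$, and $|\lambda|\ge\eta^{3/2}/2=L/\kappa$. Thus $E=A$ satisfies (i) and the hypothesis of Lemma 4. Multiplication by $\alpha+i\alpha'$ is the saddle operator of $\frac\alpha2u^2-\alpha'uv-\frac\alpha2v^2$, so $A$ comes from a quadratic convex–concave problem.

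**Step 2: A time parameter.** Suppose that some iterate computed from at most $N$ evaluations has norm at most $\|x_0\|/2$. By (F1) and (14), all iterates and evaluation points up to that iterate have symbols, denoted by $p_\ell$ and $p_y$. They satisfy $p_0=1$ and

$$p_{\ell+1}=p_\ell+\sigma\sum_y\eta\nu_yp_y .$$

Set $t_0=0$. Give an evaluation point based at $x_j$ the time $t_y=t_j$, and define

$$e^{t_{\ell+1}}=e^{t_\ell}+\sum_y\eta\nu_ye^{t_y}.$$

Traverse the segment from $x_\ell$ to $x_{\ell+1}$ affinely in $e^t$. Steps whose multipliers all vanish take no time. We obtain a continuous path $x(t)$ whose symbol satisfies

$$p'=\sigma\sum_yq_ye^{s_y}p_y,\qquad s_y=t-t_y\ge0,\qquad q_y=\frac{\nu_ye^{t_y}}{\sum_{y'}\nu_{y'}e^{t_{y'}}}. \tag{17}$$

The $q_y$ are probability weights. Define

$$\gamma=\sum_yq_y\min\{s_y,1\},\qquad\Gamma(t)=\int_0^t\gamma,$$

$$M(t)=\int_0^t\sum_yq_ye^{s_y},\qquad Z=\Gamma+D\eta M .$$

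Thus $M'\ge1$, and a full step increases $M$ by $\eta\sum_y\nu_y$.

Let $t^*$ be the first time at which $\|x(t)\|=\|x_0\|/2$ or $Z(t)=\delta$. Since $\bar\mu\|A\|\le1/8$, induction in (F1) gives $\|y\|\le8/7$ and $\|y-x_j\|\le1/7$ for an evaluation point based at $x_j$. Hence $\|y\|\ge1/4$ for all points used before $t^*$. By (14) and convexity of the squared norm along each segment,

$$\|x(t^*)\|^2\le1-D\eta M(t^*)/16 . \tag{18}$$

The evaluation times divide $[0,t^*]$ into at most $N$ intervals. On an interval starting at $t'$, we have $\gamma(t)\ge\min\{t-t',1\}$. Since $\Gamma(t^*)\le\delta<1/2$, each interval has length less than $1$. The Cauchy–Schwarz inequality then gives $(t^*)^2\le2N\delta$. Therefore

$$D\eta t^*\le\sqrt2\,\delta^{3/2},\qquad\eta M(t^*)\le\delta^{3/2}. \tag{19}$$

**Step 3: Expansion of the symbol.** For $w\in\Sigma$ put

$$u(t)=p(t)e^{-tw},\qquad u_y=p_ye^{-t_yw},\qquad U(t)=\max_{t'\le t}|u(t')| .$$

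Induction in (F1), using (15), gives

$$|u_y|\le2U(t_y),\qquad|u_y-u(t_y)|\le2\bar\mu\eta|\sigma|\,U(t_y). \tag{20}$$

For the rest of this step, let $1\le\operatorname{Re}w\le2$ and $t\le t^*$. Put $f_y=e^{-s_y(w-1)}$, so that $|f_y|\le1$ and $|f_y-1|\le C|w|\min\{s_y,1\}$. Equation (17) becomes $u'=\sigma\sum_yq_yf_yu_y-wu$. By (15) and (20), this can be written as

$$u'=wu\sum_yq_y(f_y-1)+w\sum_yq_yf_y\big(u(t_y)-u(t)\big)+O\big(D\eta|w|^2U\big). \tag{21}$$

The unexpanded equation gives $|u'|\le C|w|U$, and hence $|u(t_y)-u(t)|\le C|w|U\min\{s_y,1\}$. Inserting this into (21) gives $|u'|\le C|w|^2UZ'$. Gronwall's inequality yields

$$U\le e^{C\delta|w|^2},\qquad|u(t)-u(t')|\le C|w|^2e^{C\delta|w|^2}\big(Z(t)-Z(t')\big)\quad(t'\le t). \tag{22}$$

We integrate (21) over $[0,t^*]$ and estimate the errors, omitting a common factor $C|w|^4e^{C\delta|w|^2}$.

- Replacing $u$ by $1$ in the first term costs at most $\delta\,\Gamma(t^*)\le\delta^2$.
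- In the second term, the lags $s_y\le\sqrt\delta$ cost at most $\int_0^{t^*}\big(Z(t)-Z(t-\sqrt\delta)\big)dt\le\delta^{3/2}$, where $Z=0$ at negative times.
- The remaining lags have total weight at most $\gamma/\sqrt\delta$. They cost at most $\delta\,\Gamma(t^*)/\sqrt\delta\le\delta^{3/2}$.
- The last term costs $O(\delta^{3/2})$ by (19).

Consequently,

$$u(t^*)=1+\int_0^{t^*}\sum_yq_y\,w(f_y-1)\,dt+O\big(\delta^{3/2}|w|^4e^{C\delta|w|^2}\big). \tag{23}$$

**Step 4: A lower bound on a linear functional.** For bounded analytic $f$ on $\Sigma$, let

$$\mathcal L(f)=\int_{\mathbb R}f(i\omega)W(i\omega)\,d\omega .$$

We also apply $\mathcal L$ to functions of polynomial growth on $\Sigma$. Move the contour to $\operatorname{Re}w=2$, crossing the simple pole of $W$ at $w=1$. This gives

$$|\mathcal L(f)|\le C\sup_{1\le\operatorname{Re}w\le2}|f(w)|\,e^{-|w|^2/2}. \tag{24}$$

The function $\phi(s)=\mathcal L(e^{-sw})$ is a positive multiple of the convolution of $e^{-|s|}$ and $e^{-s^2/4}$. Thus $-\phi'(s)$ is a positive multiple of

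$$\int_0^\infty e^{-r}\Big(e^{-(s-r)^2/4}-e^{-(s+r)^2/4}\Big)dr .$$

This integral is positive for $s>0$. It is asymptotic to a positive multiple of $s$ as $s\to0$, and to a positive multiple of $e^{-s}$ as $s\to\infty$. Since $\mathcal L(w)=0$, we obtain

$$\mathcal L\big(w(f_y-1)\big)=-e^{s_y}\phi'(s_y)\ge c\min\{s_y,1\}.$$

For small $\delta$, (23) and (24) now give

$$\operatorname{Re}\mathcal L(u(t^*))\ge1+c\,\Gamma(t^*)-C\delta^{3/2}. \tag{25}$$

**Step 5: Removing the spectral gap.** The norm (16) does not control the symbol for $|\omega|<\sqrt\eta$. There $|\sigma(i\omega)|\le2\sqrt\eta$, so (17), (20) and Gronwall's inequality give

$$|u(t^*,i\omega)|=|p(t^*,i\omega)|\le e^{4\sqrt\eta M(t^*)}.$$

We compensate for this growth with the factor

$$Q(w)=\Big(\frac{w}{w+3\sqrt\eta}\Big)^k,\qquad k=\lceil4\sqrt\eta M(t^*)\rceil .$$

On $\Sigma$ we have $|Q|\le1$. In the gap, $|Q(i\omega)|\le3^{-k}$, so $|u(t^*)Q|\le1$ there. The Cauchy–Schwarz inequality and (16) imply

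$$|\mathcal L(u(t^*)Q)|\le\|x(t^*)\|+C\sqrt\eta .$$

For $\operatorname{Re}w\ge1$, (19) gives $|Q-1|\le3k\sqrt\eta\le C\delta^{3/2}$. By (22) and (24), $\mathcal L(u(t^*)Q)$ differs from $\mathcal L(u(t^*))$ by at most $C\delta^{3/2}$. With (25), this yields

$$\|x(t^*)\|\ge1+c\,\Gamma(t^*)-C\delta^{3/2}. \tag{26}$$

For small $\delta$, (26) excludes $\|x(t^*)\|=\|x_0\|/2$. Therefore $Z(t^*)=\delta$. Comparing (26) with (18) gives

$$c\,\Gamma(t^*)+D\eta M(t^*)/32\le C\delta^{3/2}.$$

The left side is at least $\min\{c,1/32\}\,\delta$, a contradiction for sufficiently small $\delta$. Since $N=\lfloor\delta^3(\kappa/2L)^{4/3}\rfloor$, the theorem follows. ∎

## 7 Conclusion

Among deterministic Fejér monotone methods with bounded trial steps, the optimal worst-case number of residual evaluations needed to halve the distance to the solution set is $\Theta(\kappa^{4/3})$. Memory in the search direction alone leaves the framework of [2] at $\kappa^2$, while one aggregated half-space attains the optimal exponent. On the problems of Theorem 2, the anchored method needs only $O(\kappa)$ evaluations and satisfies (F1). The remaining gap is therefore due to Fejér monotonicity.

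Two limitations remain. Theorem 2 concerns a constant-factor reduction and does not show that the factor $\log\varepsilon^{-1}$ in Theorem 1 is necessary. Also, Theorem 1 and Proposition 1 cover every direction in [2], whereas Theorem 2 covers only directions satisfying (F1). We do not know whether it extends to all trial points satisfying (1).
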